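# On the Problem of Certifying the Least Number of Features on Gaussian Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Support Feature Machine searches for a separating hyperplane with the least number of features. Klement and Martinetz asked whether one can judge, for a specific dataset, how close a solution is to this optimum. We study the question for standard Gaussian data labelled by a sparse hyperplane. For every weight vector with k ≥ 32 relevant features out of d ≥ 2k, we determine up to logarithmic factors how many data points a polynomial certificate of optimality needs, as a function of its degree. An algorithm that never accepts a false claim attains the same trade-off in running time. For equal weights and d ≥ k², about k^{3/2} points suffice to find the optimum, whereas certificates of polylogarithmic degree need about k^{9/4} points. That many also suffice in polynomial time. With n points, from nearly linear in k up to this threshold, the best lower bound such certificates provide is about n^{2/5}k^{1/10}. The impossibility results are unconditional, but they concern polynomial certificates and not all efficient algorithms.

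**Keywords:** Support feature machine, feature selection, zero-norm minimisation, certification, low-degree polynomials.

## 1 Introduction

A classifier with few features is often read as a statement about the data, namely that the classes cannot be separated with fewer. Exhibiting the classifier does not prove this statement. In the worst case, even approximating the least number of features is intractable [1].

Practical methods, such as that of Weston et al. [19] and the Support Feature Machine (SFM), therefore minimise one-norms. Klement and Martinetz [11] gave a necessary condition for the one-norm and zero-norm solutions to coincide. Their condition involves the unknown optimum, so it cannot be checked, and they asked for criteria that apply to a specific dataset. Later work on one-bit compressed sensing showed that sparse hyperplanes can be recovered from Gaussian data [10,16,15]. The linear program in [16] is in fact the first step of the SFM. However, these guarantees hold for most datasets, and they do not tell whether a given dataset is an exception.

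Certification is better understood for linear equations. The restricted isometry property of order k of a Gaussian matrix can be certified efficiently from about k² rows, and there is evidence that fewer do not suffice [12,18]. The work closest to ours is that of Ding et al. [6]. Using the quiet planting method of [3], they proved a low-degree lower bound that matches the whole time trade-off of Koiran and Zouzias [12]. Certificates for the absence of sparse vectors in random subspaces are given in [7].

Here, we determine the corresponding trade-off for separating hyperplanes. It does not follow the quadratic law. For equal weights and d ≥ k² the threshold is k^{9/4}, and in general it is an explicit function of the sorted weights. The extra cost arises because each data point constrains a hyperplane from one side only. We are not aware of earlier matching bounds for this problem.

Section 2 defines the certification task and Section 3 states the results. In Section 4 we derive a checkable optimality condition and then show that its sample size cannot be improved by polynomial certificates.

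## 2 Certifying Zero-Norm Minimality

As in [11], a training set $\{x_i,y_i\}_{i=1}^n$ is represented by the vectors $z_i=y_ix_i\in\mathbb R^d$ and the matrix $Z=(z_1,\dots,z_n)$. The least number of features is

$$k_0(Z)=\min\{\|w\|_0 : Z^Tw\ge 0,\ w\neq0\}.$$

The SFM excludes $w=0$ by the constraint $\bar z^Tw=1$, where $\bar z$ is the mean of the $z_i$. Weston et al. require $Z^Tw\ge\mathbf 1$. All our results hold for these variants too, because our certificates exclude even weak separation, while our counterexamples separate strictly.

**Data.** Under the law $\mathbb P$, the $x_i$ are independent standard Gaussian vectors and $y_i=\operatorname{sign}(x_i^Tw^*)$. The unit vector $w^*$ has a support $S$ of size $k$, and its non-zero entries have magnitudes $\beta_1\le\dots\le\beta_k$. For any dataset we write

$$z_i=g_iw^*+h_i,\qquad h_i\perp w^*.$$

Under $\mathbb P$ the margin $g_i$ is half-normal, and $h_i$ is an independent standard Gaussian vector in $(w^*)^\perp$.

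Throughout, $k\ge32$, $d\ge2k$, $D\in\{1,\dots,k\}$ and $\ell=\ln(nd)$. The letters $C$ and $c$ denote positive absolute constants that may change from line to line. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices.

**Certifiers.** A *certifier* for the claim $k_0\ge t$ is an algorithm that never accepts a dataset with $k_0(Z)<t$. This must hold for every dataset, for every outcome of its random choices, and for every hint it receives. The law $\mathbb P$ is only used to measure how often it accepts. Running time counts arithmetic operations.

For lower bounds we use the low-degree framework [9,3]. A *statistic of degree $D$* is a function $f\in L^2(\mathbb P)$ that is a polynomial of degree at most $D$ in $h_1,\dots,h_n$. Its coefficients may depend arbitrarily on $w^*$ and on the margins $g_1,\dots,g_n$. In particular, every polynomial of degree $D$ in $Z$ qualifies.

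Such an $f$ is a *polynomial certificate* for $k_0\ge t$ if $f\le0$ on every dataset with $k_0<t$. A positive value then proves the claim. We call $f$ *reliable* if its mean under $\mathbb P$ exceeds its standard deviation.

Finally, a law $\mathbb Q$ on datasets is *$D$-quiet* if every statistic of degree $D$ satisfies

$$|E_{\mathbb Q}f-E_{\mathbb P}f|\le \ell^{-1/2}\sqrt{\operatorname{Var}_{\mathbb P}f}.$$

If $k_0<t$ holds almost surely under a $D$-quiet law, then every certificate has $E_{\mathbb Q}f\le0$. Hence no certificate of degree $D$ for $k_0\ge t$ is reliable.

## 3 Results

For $n\ge C\ell k/\beta_1$, the set $S$ is with high probability the unique smallest separating feature set (Lemma 1). Given $k$, it can be found in polynomial time at this sample size [15, Theorem 3.1]. The sample size needed for certification is

$$n^*(D)=\max\Big\{\frac{k}{\beta_1},\ \max_{1\le m\le k}n_m\Big\},\qquad 
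n_m=\frac{m^{1/4}\,\min(m^2,\,dD)^{3/4}}{D^{5/4}\,\beta_m}.$$

**Theorem 1.** *Let $n\ge C\ell^5\,n^*(D)$. There is a certifier for $k_0\ge k$ that runs in time $(nd)^{O(D)}$ and, given $S$ as a hint, accepts with probability at least $1-1/(nd)$ under $\mathbb P$. There is also a polynomial certificate $f$ of degree $CD\ell^2$ for this claim with $E_{\mathbb P}(f-1)^2\le1/(nd)$.*

**Theorem 2.** *Let $n\le c\,n^*(D)/\ell^3$. There is a $D$-quiet law under which the data are almost surely strictly separable with fewer than $k$ features. Thus, no polynomial certificate of degree $D$ for $k_0\ge k$ is reliable.*

Suppose the certifier accepts and the data are separable on $S$, which a linear program can check. Then $k_0=k$ is proved, and the coincidence question of [11] is decided by counting the non-zero entries of the one-norm solution.

For equal weights, i.e. $\beta_m=k^{-1/2}$ for all $m$, we obtain

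$$n^*(1)=\big(k\cdot\min(d,k^2)\big)^{3/4}.$$

This is of order $k^{3/2}$ when $d$ is proportional to $k$, and it equals $k^{9/4}$ when $d\ge k^2$. In the latter case, for $C\ell^5k^{3/2}\le n\le k^{9/4}$, the least degree of a reliable certificate is $k^{9/5}/n^{4/5}$ up to powers of $\ell$.

The third theorem describes how close to the optimum a certified bound can come.

**Theorem 3.** *Let the weights be equal, $d\ge k^2$ and $n\ge C\ell^3k$. Set*

$$r^*=\min\big\{k,\ n^{2/5}k^{1/10}D^{1/2}\big\}.$$

1. *Under $\mathbb P$, we have $k/2\le k_0\le k$ with probability at least $1-1/(nd)$.*
2. *The claim $k_0\ge c\,r^*/\ell$ has a certifier and a polynomial certificate with the guarantees of Theorem 1. The certifier needs only $k$ as a hint.*
3. *There is a $D$-quiet law under which the data are almost surely strictly separable with at most $C\ell^{6/5}r^*$ features.*

For example, if $n=d=k^2$, certificates of polylogarithmic degree can prove that about $k^{9/10}$ features are needed, and no more.

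## 4 Optimality and Its Certification

We begin with an informal outline for equal weights, $D=1$ and $d\ge k^2$. To control $k$ unknown features, the certifier uses about $k^2$ points. It takes them close to the hyperplane, as in margin-based learning [2], so they fill a slab of width $\gamma\approx k^2/n$. Their one-sided constraints can be shown to confine a competing weight vector on $S$ to a ball of radius $\gamma k^{1/4}$. This radius drops below one at $n\approx k^{9/4}$. Sections 4.1 to 4.3 make this precise, and Sections 4.4 and 4.5 prove the converse.

### 4.1 Preliminaries

The first lemma is standard (cf. [10]).

**Lemma 1.** *Under $\mathbb P$, with probability at least $1-(nd)^{-2}$, every unit vector $w$ with $\|w\|_0\le k$ and $z_i^Tw\ge0$ for all $i\le n/2$ satisfies $\|w-w^*\|\le Ck\ell/n$.*

*Proof.* The set $\{z:z^Tw<0\}$ has probability $\angle(w,w^*)/\pi\ge\|w-w^*\|/\pi$. These sets cut out at most $d^k(n+1)^k$ subsets of any $n$ points. By the ε-net bound [4], the probability that one of them has mass at least $\epsilon\ge Ck\ell/n$ and contains none of $\lfloor n/2\rfloor$ sample points is at most $2d^k(n+1)^k2^{-\epsilon\lfloor n/2\rfloor/2}$. □

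For a matrix $B$, let $[B]$ be the largest spectral norm of a submatrix with at most $D$ rows and at most $D$ columns. As in [12], a bound on $[B]$ can be checked by enumeration. Sort a vector $x$ by magnitude and cut it into blocks of size $D$. The norms of the blocks sum to at most $\|x\|+\|x\|_1/\sqrt D$ (see [16, Lemma 3.1]). Hence

$$|x^TBy|\le[B]\Big(\|x\|+\frac{\|x\|_1}{\sqrt D}\Big)\Big(\|y\|+\frac{\|y\|_1}{\sqrt D}\Big).\tag{1}$$

We also use the following form of Bernstein's inequality [17]. If $A$ is a symmetric $N\times N$ matrix of rank at most $m$ and $\zeta$ is standard Gaussian, then

$$\|\zeta^TA\zeta-\operatorname{tr}A\|_{L^q}\le C\|A\|(\sqrt{mq}+q),\qquad q\ge1.\tag{2}$$

The same holds for $\zeta$ uniform on the sphere of radius $\sqrt N$. To see this, apply the Gaussian bound $C(\sqrt q\|A_0\|_F+q\|A_0\|)$ to $A_0=A-(\operatorname{tr}A/N)I$, and average over $\|\zeta\|$ by Jensen's inequality.

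### 4.2 A Checkable Optimality Condition

Fix $M\ge D$ and set

$$N=\lceil C_0\ell^2M\rceil,\qquad s=\sqrt{MD},\qquad \kappa_m=\max(1,m/D)^{1/4}.$$

Then $\kappa_M^2=s/D$ and $\kappa_M^2s=M$. Split the features into two sets $F$ and $J$ with $|F|\le M$. Let $\mathcal T$ be a family of at most $3d$ subsets of $F$ that includes $F$ itself.

For $G\in\mathbb R^{N\times d}$, with subscripts selecting columns and $b=\lceil\log_2N\rceil$, define

$$\Delta=I-\frac{G_F^TG_F}{N},\qquad R=\frac1N G_F\sum_{j=0}^{b-1}\Delta^j,\qquad \Pi=RG_F^T,$$

$$\lambda=\mathbf 1-\Pi\mathbf 1,\qquad A_T=NR_TR_T^T .$$

Thus, $R^T$ is a polynomial substitute for the pseudo-inverse of $G_F$. The matrix $\Pi$ is symmetric, and

$$R^TG_F=I-\Delta^b,\qquad\lambda^TG_F=\mathbf 1^TG_F\Delta^b.\tag{3}$$

We call $G$ *regular* if the following conditions hold. Here, $K$ is an absolute constant, and $C_0$ is sufficiently large in terms of $K$.

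- **(R1)** $\|\Delta\|\le\frac12$ and $\|\Pi\mathbf 1\|_\infty\le\frac12$.
- **(R2)** $[G_J]\le K\sqrt{D\ell}$, and both $[G_J^TG_J-NI]$ and $[\lambda^TG_J]$ are at most $K\sqrt{ND\ell}$.
- **(R3)** For all $T\in\mathcal T$, both $[NA_T-(\operatorname{tr}A_T)I]$ and $[G_J^TA_TG_J-(\operatorname{tr}A_T)I]$ are at most $K\ell D\kappa_{|T|}^2$.

**Lemma 2.** *Let $G$ be regular. Suppose that $u\in\mathbb R^d$ has at most $s$ non-zero entries in $J$ and that $Gu\ge-\alpha\mathbf 1$ for some $\alpha\ge0$. Then*

$$\|u\|\le C\sqrt\ell\,\kappa_M\,\alpha\qquad\text{and}\qquad\|u_T\|\le C\sqrt\ell\,\kappa_{|T|}\,\alpha\quad\text{for all }T\in\mathcal T.$$

*Proof.* The constants $C$ in this proof depend on $K$ but not on $C_0$. Put

$$t=Gu,\qquad Y=\alpha+\sqrt{\ell s/N}\,\|u\|.$$

By (R1) we have $\|G_F\|^2\le 3N/2$, $\|\Delta^b\|\le1/N$, $\|A_T\|\le6$ and $\frac12\le\lambda_i\le\frac32$.

Since $\|u_J\|_1\le\sqrt s\|u_J\|$, the factor belonging to $u_J$ in (1) is at most $2\kappa_M\|u_J\|$. So, (R2) gives

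$$\big|\,\|G_Ju_J\|^2-N\|u_J\|^2\big|\le4K\sqrt{NM\ell}\,\|u_J\|^2\le\tfrac N2\|u_J\|^2.\tag{4}$$

In particular, $\|t\|\le3\sqrt N\|u\|$.

First, we bound the one-norm of $t$. From $|t_i|\le t_i+2\alpha$, together with (1), (3) and (R2), we get

$$\tfrac12\|t\|_1\le\lambda^Tt+3N\alpha\le2\|u\|+C\sqrt{N\ell s}\,\|u\|+3N\alpha .$$

Therefore

$$\sqrt s\,\|t\|+\|t\|_1\le CNY.\tag{5}$$

Next, let $T\in\mathcal T$ and $m=|T|$. We have $\operatorname{tr}A_T\le6m\le6\kappa_m^2s$ and $D\le s$. By (1) and (R3), both $B=NA_T$ and $B=G_J^TA_TG_J$ satisfy

$$x^TBx\le C\ell\kappa_m^2\big(s\|x\|^2+\|x\|_1^2\big)\quad\text{for all }x.$$

Taking $x=t$ and $x=u_J$, respectively, shows that $\|R_T^Tt\|$ and $\|R_T^TG_Ju_J\|$ are both at most $C\sqrt\ell\kappa_mY$. By (3), $u_F=R^Tt-R^TG_Ju_J+\Delta^bu_F$, and the last term has norm at most $\|u\|/N\le Y$. Hence

$$\|u_T\|\le C\sqrt\ell\,\kappa_mY.\tag{6}$$

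For the remaining features, (4), (1), (R2) and (5) yield

$$\tfrac N2\|u_J\|^2\le t^TG_Ju_J-(G_Fu_F)^TG_Ju_J\le\big(C\sqrt\ell\,\kappa_MNY+\tfrac32N\|u_F\|\big)\|u_J\|.$$

Together with (6) for $T=F$, this gives $\|u\|\le C\sqrt\ell\kappa_MY$. Consequently,

$$Y-\alpha\le C\ell\sqrt{M/N}\;Y\le Y/2$$

if $C_0$ is large enough. Thus $Y\le2\alpha$, and both claims follow. □

**Lemma 3.** *Let $N\le n$. There is a polynomial $\psi(G)\ge0$ of degree at most $CD\ell^2$ such that $\psi(G)<1$ implies that $G$ is regular. If $G$ has independent standard Gaussian entries, then $E\psi^2\le(nd)^{-10}$.*

*Proof.* After division by the right-hand sides, regularity is a list of at most $(nd)^{CD}$ conditions $\|B\|\le1$. Each $B$ is a matrix whose entries are polynomials of degree at most $4b$ in $G$. We assign an even exponent $q_B$ to each condition. For the $N$ entries of $2\Pi\mathbf 1$ it is $2\lceil C_1\ell\rceil$, and for all other conditions it is $2\lceil C_1D\ell\rceil$. Set

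$$\psi=\sum_B\operatorname{tr}\,(B^TB)^{q_B/2}.$$

The degree bound and the implication are immediate. We show that for every $C_1\ge 1$ one can choose $K$, and then $C_0$, such that each $\|B\|$ has $L^{2q_B}$-norm at most $\frac12$. This gives $\|\psi\|_{L^2}\le\sum_B nd\,2^{-q_B}\le(nd)^{-5}$ for large $C_1$.

The singular value bounds for Gaussian matrices [17] show that the $L^q$-norm of $\|\Delta\|$ is at most $C\sqrt{(M+q)/N}$ for $q\le N$. For large $C_0$, this is at most $\frac14$ for all $q\le4b\max_Bq_B$, since this range is of order $D\ell^2$. This settles the condition on $\Delta$. Moreover,

$$\|A_T\|\le(1+\|\Delta\|)\Big(\sum_{j<b}\|\Delta\|^j\Big)^2,\qquad\|\Pi\|\le1+\|\Delta\|^b.$$

So, $\|A_T\|$, $\|\Pi\|$ and $\|\lambda\|/\sqrt N$ have bounded $L^{q}$-norms for $q\le2\max_Bq_B$.

The matrices $A_T$ and $\Pi$ have ranks at most $|T|$ and $M$. They are independent of $G_J$. Their laws are invariant under orthogonal conjugation, because $OG$ has the same law as $G$ for orthogonal $O$. We apply (2) conditionally and polarise. For fixed unit vectors $x,y$ and $q=2q_B$, the form $x^TB'y$ then has $L^q$-norm at most

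- $C(\sqrt{|T|q}+q)\le C\ell D\kappa^2_{|T|}$, if $B'$ is one of the matrices in (R3);
- $C\sqrt{Nq}$, if $B'=G_J^TG_J-NI$.

Gaussian moments give the bounds $C\sqrt q$ for $B'=G_J$ and $C\sqrt{Nq}$ for $B'=\lambda^TG_J$.

The norm of a submatrix with at most $D$ rows and columns is at most twice a maximum of $9^{2D}$ such forms. As $q\ge D$, this maximum costs only a constant factor in $L^q$. Hence a large $K$ settles (R2) and (R3).

Finally, the same application of (2) to $\Pi$ gives

$$\|(\Pi\mathbf 1)_i\|_{L^q}\le CM/N+C(\sqrt{Mq}+q)/\sqrt N.$$

For $q=4\lceil C_1\ell\rceil$ and large $C_0$, this is at most $\frac14$. □

### 4.3 The Certifier

Given a dataset and a proposed set $S$ of $k$ features, the certifier proceeds as follows.

1. Solve the linear program of the SFM on the first half of the data, using only the features in $S$. Scale the solution to a unit vector $\hat w$. Reject if there is no solution or if its support is not $S$. Partition $S$ into the *level sets* $\{j:2^{-i-1}<|\hat w_j|\le2^{-i}\}$.
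2. For each $r=0,\dots,k-1$, do the following.
   - Set $M=\max\{k,\min(r^2/D,d)\}$ and $\gamma=16N/n$. Let $F=S$ if $r^2\le dD$, and let $F$ contain all features otherwise. Let $\mathcal T$ consist of $F$, $S$, the level sets and the singletons in $S$.
   - Take the first $N$ points of the second half with $\gamma\le z_i^T\hat w\le2\gamma$. Reject if there are fewer.
   - Form the matrix $G$ with rows $z_i+(\omega_i-z_i^T\hat w)\hat w$, where the $\omega_i$ are fresh standard Gaussian variables. Reject unless $G$ is regular.
3. Accept if, for each $r$, the sum (8) below is at most $r$ for the partition into singletons or for the partition into level sets.

*Proof of Theorem 1.* The bound on the running time is clear.

*Soundness.* Suppose that Step 2 is passed for some $r$. Let $w\ne0$ satisfy $Z^Tw\ge0$ and use at most $r$ features outside $S$. Write $w=a\hat w+u$ with $u\perp\hat w$. For the selected points,

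$$(Gu)_i=z_i^Tw-a\,z_i^T\hat w\ge-2\gamma|a|.$$

Either $J$ is empty or $r\le s$, so Lemma 2 applies. It shows that $a\neq0$, since otherwise $w=0$. It also shows that

$$\|(w/a-\hat w)_T\|\le\theta_T:=C_2\sqrt\ell\,\gamma\,\kappa_{|T|}\qquad(T\in\mathcal T)\tag{7}$$

with an absolute constant $C_2$. Each $j\in T$ with $w_j=0$ contributes $\hat w_j^2$ to the square of the left-hand side. So, for either partition of $S$, the number of features of $S$ on which $w$ vanishes is at most

$$\sum_T\min\Big\{|T|,\ \Big\lfloor\frac{\theta_T^2}{\min_{j\in T}\hat w_j^2}\Big\rfloor\Big\}.\tag{8}$$

A vector with fewer than $k$ features, exactly $r$ of them outside $S$, vanishes on more than $r$ features of $S$. Thus, acceptance proves $k_0\ge k$.

*Steps 1 and 2 are passed.* Put $M'=\min(k^2/D,d)$. For $m=\lceil k/2\rceil$ we have $\beta_m\le\sqrt{2/k}$, and so

$$n_m\ge cM'\big(k^3/(D^2M')\big)^{1/4}\ge cM'.$$

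As also $n^*(D)\ge k$, we obtain $M\le Cn^*(D)$. Hence $\gamma\le\frac12$ and $N\le n$. By Lemma 1 we may assume that

$$\|\hat w-w^*\|\le Ck\ell/n\le\min\{\beta_1/2,\ \gamma/(10\ell)\}.$$

In particular, $|\hat w_j|\ge|w^*_j|/2$ on $S$. Since $\beta_1\ge1/n$, the number $\Lambda$ of non-empty level sets is at most $C\ell$.

Now condition on the first half. Each remaining $z_i$ is a standard Gaussian vector $\zeta$ conditioned on $\zeta^Tw^*>0$. Given $\zeta^T\hat w\in[\gamma,2\gamma]$, the event $\zeta^Tw^*\le0$ has probability at most

$$\exp\big(-\gamma^2/(8\|\hat w-w^*\|^2)\big)\le(nd)^{-10}.$$

So, each point falls into the slab with probability at least $\gamma/4$. By Chernoff's bound, the slab contains $N$ points except with probability $e^{-N/4}$. Furthermore, $G$ is within total variation distance $N(nd)^{-10}$ of a standard Gaussian matrix. By Lemma 3 and a union bound over $r$, Steps 1 and 2 are passed with probability at least $1-1/(nd)$.

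*Step 3 is passed.* Note that $\theta_T\le C\ell^{5/2}\kappa_{|T|}M/n$.

If $r^2\le kD$, then $M=k$ and $\theta_{\{j\}}<\beta_1/2\le|\hat w_j|$. So, (8) vanishes for the partition into singletons.

If $r^2>kD$, then $M=\min(r^2,dD)/D$. We show that each level set $T$ contributes at most $r/\Lambda$ to (8). This is trivial if $|T|\le r/\Lambda$. Otherwise, let $m$ be the largest rank of a feature of $T$ in the ordering $\beta_1\le\dots\le\beta_k$. Then $m\ge|T|>r/\Lambda\ge D/\Lambda$ and $\min_T|\hat w_j|\ge\beta_m/4$. It follows that

$$\kappa_{|T|}\le(\Lambda m/D)^{1/4},\qquad DM\le\sqrt r\,\Lambda^{3/2}\min(m^2,dD)^{3/4}.$$

Therefore

$$\frac{\theta_T}{\min_T|\hat w_j|}\le C\ell^{5/2}\Lambda^{7/4}\sqrt r\;\frac{n_m}{n}\le\sqrt{r/\Lambda},$$

where the last step uses $n\ge C\ell^5n_m$.

*The polynomial certificate.* Run Steps 2 and 3 with $\hat w=w^*$. The selected points now depend only on the margins. Under $\mathbb P$ the matrices $G$ are exactly Gaussian, and the inequalities of Step 3 hold deterministically.

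Set $f=0$ if some slab contains too few points. Otherwise, set $f=1-\sum_rE_\omega\psi_r$, where $\psi_r$ is the polynomial of Lemma 3 in round $r$. If $f>0$, then each round has a regular $G$ for some $\omega$, and so $k_0\ge k$. Lemma 3, Jensen's inequality and the Chernoff bound above give $E_{\mathbb P}(f-1)^2\le1/(nd)$. □

*Proof of Theorem 3, parts 1 and 2.* A unit vector with fewer than $k/2$ features has distance at least $1/\sqrt2$ from $w^*$. So, part 1 follows from Lemma 1.

For part 2, note that the entries of $z_i$ are subgaussian with means $\sqrt{2/\pi}\,w^*_j$. Take the mean of the first half of the data, keep its $k$ entries of largest magnitude, and replace them by their signs divided by $\sqrt k$. The resulting vector $\hat w$ equals $w^*$ except with probability $(nd)^{-2}$. Let $S$ be its support, and run Step 2 for the single value $r=\lfloor cr^*/\ell\rfloor$. We may assume $1\le r\le k/2$.

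If a separating $w$ has at most $r$ features, then $1=\hat w^Tw/a\le\sqrt{r/k}\,\|w_S/a\|$. Hence

$$\|(w/a-\hat w)_S\|^2\ge k/r-1\ge k/(2r).$$

This contradicts (7) whenever

$$2C_2^2\,\ell\gamma^2r<\sqrt{kD}.\tag{9}$$

If $r^2\le kD$, then $M=k$, and (9) follows from $n\ge C\ell^3k$. Otherwise,

$$\ell\gamma^2r\le \frac{C\ell^5r^5}{D^2n^2}\le Cc^5\sqrt{kD},$$

and (9) holds for small $c$. In both cases $\gamma\le\frac12$. The probability of passing Step 2 and the polynomial certificate are obtained as before. □

### 4.4 Hiding a Second Hyperplane

We now alter the data in one random direction so that a second hyperplane separates them. Matching Gaussian moments along a hidden direction is an idea of Diakonikolas et al. [5], and the Hermite calculation below is of the kind used in [13].

The difficulty here is that a point close to the first hyperplane leaves almost no room on one side. Removing the variance of all such points, as in the negatively spiked model of [3,6], would be too conspicuous. We do this only for the very closest points. For the others, rare large steps to the permitted side restore the variance.

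**Lemma 4.** *Let $\xi\perp w^*$ be a random unit vector and $\xi'$ an independent copy. Let $L,\sigma>0$ satisfy*

$$\|\xi^T\xi'\|_{L^p}\le\sigma\sqrt p\quad(1\le p\le D),\qquad\ell\sigma\sqrt D\le c,\qquad\ell^3nL\sigma^{5/2}D^{1/4}\le c.$$

*Then one can draw a dataset jointly with $\xi$ such that its law is $D$-quiet and, almost surely, $w^*+L'\xi$ separates it strictly for all $0\le L'\le L$.*

*Proof.* Set $\rho_p=6\ell\sigma\sqrt p$ and $\epsilon_0=\sqrt{128\rho_D}$, so that $\epsilon_0\le1$. Draw $\xi$ and, independently, a dataset from $\mathbb P$. Replace the component of each $h_i$ along $\xi$ by $t_i\xi$. Given the margins, the $t_i$ are independent, and their laws depend on $\epsilon=g_i/L$ as follows.

1. If $\epsilon\le\epsilon_0$, then $t_i=0$.
2. If $\epsilon_0<\epsilon\le2\sqrt\ell$, put $a=\min(\epsilon,1)/2$. Then $t_i=-a$ with probability $1/(1+a^2)$, and $t_i=1/a$ otherwise.
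3. If $\epsilon>2\sqrt\ell$, then $t_i=\zeta\,\mathbf 1\{\zeta>-\epsilon\}$ with a standard Gaussian $\zeta$.

In each case $t_i>-g_i/L$, which gives strict separation. Call the law of the resulting data $\mathbb Q$.

Let $H_p$ be the orthonormal Hermite polynomials, and let $c_p(\epsilon)=E[H_p(t_i)\mid\epsilon]$. Fix $\xi$ and the margins, and integrate a statistic $f$ of degree $D$ over the components orthogonal to $\xi$. What remains is a polynomial of degree at most $D$ in the variables $\xi^Th_i$. Its Hermite expansion gives $E_{\mathbb Q}f-E_{\mathbb P}f=E_{\mathbb P}[f\Psi]$, where

$$\Psi=E_\xi\sum_{1\le p_1+\dots+p_n\le D}\ \prod_{i=1}^nc_{p_i}(g_i/L)\,H_{p_i}(\xi^Th_i).$$

As $E_{\mathbb P}\Psi=0$, it suffices by the Cauchy–Schwarz inequality to show that $E_{\mathbb P}\Psi^2\le1/\ell$.

The identity $E[H_p(\xi^Th)H_{p'}(\xi'^Th)]=\delta_{pp'}(\xi^T\xi')^p$ yields

$$E_{\mathbb P}\Psi^2=\sum_{p=1}^Da_p\,E(\xi^T\xi')^p,\tag{10}$$

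where $a_p\ge0$ is the coefficient of $\rho^p$ in $(1+\phi(\rho))^n$ and

$$\phi(\rho)=E\sum_{p=1}^Dc_p(g_1/L)^2\rho^p.$$

We bound $\phi(\rho)$ for $0<\rho\le\rho_D=\epsilon_0^2/128$, treating the three ranges of $\epsilon$ in turn. The density of $g_1/L$ is at most $L$.

*First range.* Here $c_1=0$ and $|c_p|=|H_p(0)|\le1$. The contribution to $\phi$ is at most $2L\epsilon_0\rho^2$.

*Second range.* Here $t_i$ has mean zero and variance one, so $c_1=c_2=0$. The formula $\sqrt{p!}\,H_p(x)=E(x+\mathrm i\zeta)^p$ implies $|H_p(x)|\le(4\max(1,|x|))^p$. For $p\ge3$ this gives $|c_p|\le2\cdot4^pa^{2-p}$, and thus

$$c_p^2\le64^p\min(\epsilon,1)^{4-2p}.$$

The resulting geometric series has ratio at most $\frac12$. The contribution is therefore at most

$$CL\rho^3\int_{\epsilon_0}^{2\sqrt\ell}\frac{d\epsilon}{\min(\epsilon,1)^2}\le\frac{C\sqrt\ell\,L\rho^3}{\epsilon_0}\le C\sqrt\ell\,L\epsilon_0\rho^2.$$

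*Third range.* By the Cauchy–Schwarz inequality, $|c_p|\le2\Pr(\zeta\le-\epsilon)^{1/2}\le2/(nd)$. The contribution is at most $1/(2n)$.

Altogether, for $1\le p\le D$,

$$n\phi(\rho_p)\le\tfrac12+C\ell^3nL\sigma^{5/2}D^{1/4}\,p\le p .$$

Since all coefficients are non-negative, $a_p\le e^{n\phi(\rho_p)}\rho_p^{-p}\le(e/\rho_p)^p$. So, (10) is at most $\sum_{p\ge1}(e/(6\ell))^p\le1/\ell$. □

The next lemma supplies the required overlap bounds.

**Lemma 5.** *Let $I,I'$ be independent uniform $r$-subsets of $\{1,\dots,m\}$. Let $v_1,\dots,v_m$ be orthogonal vectors of norm at most one, and let $u=\sum_{i\in I}\pm v_i$ and $u'=\sum_{i\in I'}\pm v_i$ with independent uniform signs. Then both $|I\cap I'|-r^2/m$ and $u^Tu'$ have $L^p$-norm at most $C\sqrt{p\,(r^2/m+p)}$ for $p\ge 1$.*

*Proof.* Expectations of convex functions of a hypergeometric variable are at most those of the corresponding binomial variable [8]. So, Bernstein's inequality gives the first bound. Khintchine's inequality, applied for fixed $I$ and $I'$, gives $\|u^Tu'\|_{L^p}\le C\sqrt p\,\big\||I\cap I'|\big\|_{L^p}^{1/2}$. The second bound follows. □

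### 4.5 Limits of Certification

*Proof of Theorem 2.* Sort the features such that $|w^*_j|=\beta_j$ for $j\le k$. For $i\le k/2$, let $v_i$ have the entry $-w^*_{2i-1}$ at position $2i-1$, the entry $(w^*_{2i-1})^2/w^*_{2i}$ at position $2i$, and zeros elsewhere. These vectors are orthogonal to $w^*$ and to each other, and $\|v_i\|\le\sqrt2\beta_{2i-1}$. Adding $v_i$ to $w^*$ removes feature $2i-1$.

We fix a large constant $C_3$ and choose the constant $c$ of the theorem afterwards.

*Case 1: $n^*(D)\le C_3\ell^{5/4}k/\beta_1$.* We show that the weakest feature is already dispensable under $\mathbb P$.

Let $\tau=6\beta_1\sqrt\ell$ and $I=\{i:g_i\le\tau\}$, so that $E|I|\le n\tau$. Let $V$ be the space of vectors that are supported on $\{3,\dots,k\}$ and orthogonal to $w^*$. It has dimension $k-3$.

If $|I|\le k/2$, let $v$ be the shortest vector in $V$ with $h_i^Tv=-h_i^Tv_1$ for all $i\in I$. The right-hand sides are independent of the projections of the $h_i$ onto $V$. The formula for the mean of an inverse Wishart matrix gives

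$$E\big[\|v\|^2\mid I\big]=\frac{\|v_1\|^2\,|I|}{k-4-|I|}\le\frac{8\beta_1^2|I|}k .$$

By Markov's inequality, $|I|\le k/2$ and $\|v\|\le\beta_1$ hold except with probability $10n\tau/k$.

The vectors $h_i$ with $i\notin I$ are independent of $v$. So, except with a further probability of $2n(nd)^{-2}$, they all satisfy $|h_i^T(v_1+v)|\le\tau<g_i$. Then $w^*+v_1+v$ separates strictly and has fewer than $k$ features.

For small $c$, the total failure probability $\eta$ is at most $1/(2\ell)$. Let $\mathbb Q$ be $\mathbb P$ conditioned on success. Its density with respect to $\mathbb P$ has variance $\eta/(1-\eta)\le1/\ell$. Hence $\mathbb Q$ is $D$-quiet.

*Case 2: $n^*(D)=n_m>C_3\ell^{5/4}k/\beta_1$ for some $m$.* Put $r=\min(m,\sqrt{dD})$. Since

$$n_m=(r/D)^{5/4}(mr)^{1/4}/\beta_m\le(r/D)^{5/4}k/\beta_1,$$

we have $r\ge C_3^{4/5}\ell D$. In particular, $m\ge D$, and so $mD\le r^2\le dD$. Set

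$$L_0=\beta_m\,r/(mD)^{1/4}.$$

We construct two independent random vectors.

- The vector $u_1$ is a sum of $\lfloor r/2\rfloor$ randomly chosen vectors among $v_1,\dots,v_{\lfloor m/2\rfloor}$, with random signs. We negate the sum if fewer than half of the signs are positive.
- The vector $u_2$ has $\lfloor r/8\rfloor$ entries of equal magnitude and random sign at random positions outside $S$, and $\|u_2\|=L_0$.

Adding $u=u_1+u_2$ to $w^*$ removes more than $r/8$ features and introduces at most $r/8$. Moreover, $\|u_1\|^2\le r\beta_m^2\le L_0^2$, so $L_0\le\|u\|\le2L_0$.

The negation does not affect $|u_1^Tu_1'|$. For $p\le D$, Lemma 5 and $d-k\ge d/2$ give

$$\|u_1^Tu_1'\|_{L^p}\le C\beta_m^2\,r\sqrt{p/m}=CL_0^2\frac{\sqrt{pD}}r,\qquad\|u_2^Tu_2'\|_{L^p}\le CL_0^2\frac{\sqrt{pD}}r .$$

We apply Lemma 4 with $\xi=u/\|u\|$, $L=2L_0$ and $\sigma=C\sqrt D/r$. The quantity $\ell\sigma\sqrt D=C\ell D/r$ is small if $C_3$ is large. The quantity

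$$\ell^3nL\sigma^{5/2}D^{1/4}=C\ell^3\,n/n_m$$

is small by assumption. So, under a $D$-quiet law, $w^*+u$ separates strictly and has fewer than $k$ features. □

*Proof of Theorem 3, part 3.* Let $r=\lceil C_4\ell^{6/5}n^{2/5}k^{1/10}D^{1/2}\rceil$ with a large constant $C_4$. If $r>k/2$, the law $\mathbb P$ itself has the required property. So, assume $r\le k/2$. Since $n\ge k\ge D$, we have $r\ge C_4\ell\sqrt{kD}\ge C_4\ell D$. Set $L_0=(k/D)^{1/4}$.

Choose a uniform $r$-subset $I$ of $S$ and put $u_1=(k/r)\,w^*_I-w^*$, where $w^*_I$ agrees with $w^*$ on $I$ and vanishes elsewhere. Then

$$u_1\perp w^*,\qquad\|u_1\|^2\le k/r\le L_0^2,\qquad u_1^Tu_1'=\frac k{r^2}\Big(|I\cap I'|-\frac{r^2}k\Big).$$

Let $u_2$ be as before, now with $r$ entries and norm $L_0$. For $u=u_1+u_2$, the vector $w^*+u$ has $2r$ features.

As $kD\le r^2\le d$, Lemma 5 bounds the $L^p$-norms of both $u_1^Tu_1'$ and $u_2^Tu_2'$ by $CL_0^2\sqrt{pD}/r$ for $p\le D$. Take $\xi=u/\|u\|$, $L=2L_0$ and $\sigma=C\sqrt D/r$. Then

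$$\ell\sigma\sqrt D\le \frac{C}{C_4},\qquad\ell^3nL\sigma^{5/2}D^{1/4}=\frac{C\ell^3nk^{1/4}D^{5/4}}{r^{5/2}}\le \frac{C}{C_4^{5/2}},$$

and Lemma 4 applies. □

## 5 Conclusions

The optimality of a sparse separating hyperplane can be verified on a specific dataset by a test whose positive answers are always correct. On Gaussian data, this test succeeds in time $(nd)^{O(D)}$ from about $n^*(D)$ points, and reliable polynomial certificates of degree $D$ need as many up to logarithmic factors. With equal weights and $d\ge k^2$, there is consequently a range of sample sizes, from about $k^{3/2}$ to about $k^{9/4}$, in which the optimum is easy to find but has no reliable certificate of polylogarithmic degree.

The lower bounds do not cover all efficient algorithms. Low-degree bounds are commonly taken as evidence of computational hardness, but the general conjecture behind this inference has counterexamples [14]. It remains open to derive the exponent $9/4$ from a standard hardness assumption, and to find the thresholds for correlated features.
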